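# How Many Issues Does It Take? Sharp Thresholds for Consensus-Ranked Weighted Majority

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Guo, Li and Wei aggregate votes on many issues by ranking the issues by consensus and halving the weight of every voter who loses a weighted vote. They prove that, with $s\ge2$ perfect experts among $n$ voters and all others guessing, every answer is correct in the limit as the number $m$ of questions grows. We replace this limit by a finite-sample guarantee that allows any penalty factor and unequal competencies. We then find the sharp threshold in $m$. For $\log\log n\ll s\le n^{1/2-c}$, it is
$$\log m\sim\frac{n(\log\log n)^2}{8s^2}.$$
Above it the algorithm makes no mistake. Below it, every procedure that answers in consensus order makes one, so no update rule does better. We also locate a second transition, at an explicit constant times $n/s^2$. There the algorithm passes from $O(\log n)$ mistakes to the dictatorship of a guesser. Finally, a two-pass variant with a gentler penalty needs only $O((1+n/s^2)\log^2n)$ questions when $s\ge3$.

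## 2 Introduction

A group that votes on many issues can try to learn whom to trust from its own decisions. The danger is that the process is circular: an early mistake penalizes the best voters and makes further mistakes more likely. Guo, Li and Wei [1] counter this by settling the least contested issues first. Their main result [1, Theorem 5] says that this eventually works for perfect experts among random guessers.

That theorem gives no rate. Its proof waits for questions with a single dissenter, which takes on the order of $2^{n-s}$ questions. We therefore ask:

*How many questions does the algorithm need, what happens with fewer, and could another update rule do better?*

Our main result, Theorem 4, gives the threshold for a perfect score and shows that it is optimal among all update rules. With $s=n^{0.4}$ experts, for example, the answer is $\exp(n^{0.2+o(1)})$ questions, where the earlier argument needs $2^{(1-o(1))n}$. Theorem 9 describes the algorithm at and below the threshold. Theorem 10 shows how to avoid the exponential cost by leaving the one-pass framework.

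## 3 Related Work

The model is the one-coin case of Dawid and Skene [2]. Baharad et al. study the estimation of competencies from voting records in social choice [3]. Gao and Zhou show that simple majority breaks down below $s\approx\sqrt n$, and they analyze a projected EM algorithm [4]. For experts and guessers, their EM theorem assumes $m\ge n^2\log m$ and $s\ge\log(mn)$. Gao, Lu and Zhou find the optimal error exponent, with adaptive guarantees that exclude perfect voters [5]. Shah et al. give guarantees in the regime $m\ge n$ [6].

Closer to our algorithm, Li and Yu propose iterative weighted majority voting and analyze its one-step version [7]. Sevüktekin and Singer weight voters by agreement with the unweighted majority of their peers [8]. Liu and Helmbold replace feedback by peer prediction in online learning [9]. None of these analyses covers repeated self-penalization in a data-dependent order. To our knowledge, [1, Theorem 5] is the only previous guarantee for that process.

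The update itself is Littlestone and Warmuth's [10], with the group's decision in place of the truth. Our analysis of dictatorship adapts the freezing picture of Derrida's random energy model [11] and the fractional moment method used for such models.

A rule that sees all ballots before answering can find perfect experts among guessers with $O(\log n)$ questions, by looking for identical rows as in [1, Section 6.1]. We do not improve on that. Our subject is what reweighting voters question by question can achieve.

## 4 Model

- There are $n$ voters and $m$ questions. Each question has two alternatives, one of them correct.
- Votes are independent, and voter $i$ is correct with unknown probability $p_i$. We write $x_{ij}=1$ if she is correct on question $j$, and $x_{ij}=-1$ otherwise.
- A set $S$ of $s\ge2$ *experts* has $p_i=1$.
- The other $g=n-s\ge1$ voters are *fallible*. Their error odds $r_i=(1-p_i)/p_i$ lie in $[r,1]$ for some $r>0$.
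- In the *guessing electorate*, which is the setting of [1, Theorem 5], every fallible voter has $p_i=1/2$.

Let $X_j$ be the number of wrong votes on question $j$. Let $f$ be its mass function, and put $\rho_d=f(d)/f(d+1)$ for $0\le d<g$. The *level* of a question is the size of its minority, $d_j=\min(X_j,n-X_j)$, so its consensus is $n-d_j$. We also write $G_j=\sum_{i\notin S}x_{ij}$ and $M_j=s+G_j$. Thus $|M_j|=n-2d_j$.

Logarithms are natural unless a base is shown. "Whp" means with probability tending to 1 as $n\to\infty$.

## 5 The Algorithm

For $\beta\in(0,1)$, the **$\beta$-penalization** algorithm is as follows. The case $\beta=1/2$ is the one analyzed in [1].

1. Give every voter weight 1.
2. Sort the questions by increasing level, breaking ties by their original order.
3. Decide the next question by weighted majority, breaking a tie with a fair coin.
4. Multiply the weight of each voter on the losing side by $\beta$, and return to step 3.

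The index $t$ refers to the order in which questions are processed.

A **ranked procedure** is any rule, possibly randomized, whose $t$-th answer depends only on the $m$ levels and the ballots on the first $t$ questions in sorted order. It may know $s$. This class contains all the update rules of [1], including the beta-binomial rule and its cutoff heuristic. We evaluate ranked procedures with $S$ and the correct answers drawn uniformly at random. For a rule that treats voters and alternatives symmetrically, this is no restriction.

## 6 Theoretical Analysis

The proofs are in the appendix.

### 6.1 A Guarantee for Finitely Many Questions

We first show that a question can be safe without being nearly unanimous.

**Lemma 1.** *Give experts weight 1 and fallible voters fixed weights in $[0,1]$. Condition on a question having level $d$.*

*(a) If $d\le1$, the weighted vote is correct. If $2\le d<g$ and $\rho_d<1$, it is wrong or tied with probability at most $2\rho_d^{\,s}$.*

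*(b) Each fallible voter errs with probability at least $rd/g$.*

The supply of safe questions is governed by
$$I(\theta)=\int_0^\theta\frac{u\,du}{4\cosh^2(u/2)}.$$
This function increases to $\log2$. The ratio $I(\theta)/\theta^2$ decreases from $1/8$, as the substitution $u=\theta v$ shows.

**Lemma 2.** *For every $\theta>0$ there is an integer $1\le d^*<n/2$ such that $\rho_d\le e^{-\theta}$ for $2\le d\le d^*$, and $f(d^*)\ge rn^{-2}e^{-\theta-nI(\theta)}$.*

**Theorem 3.** *Let $\theta>0$, $\delta\in(0,1)$ and $K=\frac{\log(n/\delta)}{(1-\beta)r}$. If $m\ge8Kn^3r^{-1}e^{\theta+nI(\theta)}$, then $\beta$-penalization answers every question correctly with probability at least*
$$1-\delta-12Kr^{-1}e^{-(s-1)\theta}.$$

For a fixed electorate, taking $\delta$ small and then $\theta$ large recovers [1, Theorem 5]. It also extends that theorem to every $\beta$ and to arbitrary non-expert competencies in $[1/2,1)$.

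### 6.2 The Threshold for a Perfect Score

The exponent in Theorem 3 cannot be improved, whatever update rule is used.

**Theorem 4 (main result).** *Fix $\beta$, $r$, $c>0$ and $\xi\in(0,1)$. Let $n\to\infty$ with $2\le s\le n^{1/2-c}$, and put*
$$\Phi=n\,I\!\left(\frac{\log\log n}{s}\right).$$

*(a) If $\log m\ge(1+\xi)\Phi$, then whp $\beta$-penalization answers every question correctly. This holds uniformly over the electorates of Section 4.*

*(b) If $\log m\le(1-\xi)\Phi$ and $m\to\infty$, then on the guessing electorate every ranked procedure makes a mistake whp.*

When $s\ll\log\log n$, we have $\Phi\sim n\log2$, so $2^{(1+o(1))n}$ questions really are needed. When $s\gg\log\log n$, we have $\Phi\sim n(\log\log n)^2/(8s^2)$.

The double logarithm has a simple source. It takes about $\log n$ questions to single out the experts, and the simple majority must be right on all of them.

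### 6.3 Convergence or Dictatorship

Convergence is defined in [1] as the proportion of correct answers tending to 1. This weaker goal has its own threshold.

Fix $\beta$ and $\alpha\in(0,1/2)$. Consider the guessing electorate with $s=n^{\alpha+o(1)}$ and $m/\log n\to\infty$, and suppose that
$$\lambda_n:=s\sqrt{8(\log m)/n}\to\lambda\in[0,\infty].$$
Put
$$\varepsilon=\frac1{1+e^\lambda},\qquad \ell=\log\frac1\beta,\qquad a=\log\frac2{1+\beta},\qquad \psi(u)=\log\frac{1+\beta^u}2+au.$$
The function $\psi$ is strictly convex, $\psi(0)=\psi(1)=0$, and $\psi(2)<a<\ell/2$. We define three times, in units of $\log n$ questions:
$$\tau_0=\frac{1-2\alpha}{a-\varepsilon\ell},\qquad \tau_1(\gamma)=\max_{1<u\le2}\frac{(1-\gamma)u-1}{\psi(u)},\qquad \tau_2=\frac1{\psi'(1)}.$$
We set $\tau_0=\infty$ if $\varepsilon\ell\ge a$.

The outcome is a race. The experts gain ground while the algorithm follows the simple majority, and they need until $\tau_0$ to take control. At $\tau_1$, the weights become so uneven that the algorithm stops following the majority. If that happens first, a guesser takes control by $\tau_2$.

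For the next four lemmas, we also assume that $\lambda_n\le2\log\log n$ and $\log m=n^{1-2\gamma+o(1)}$. Then $\gamma\in[\alpha,1/2]$, and $\gamma=\alpha$ unless $\lambda=0$. Write $\tau_1=\tau_1(\gamma)$ and $H=C\log n$ for a sufficiently large constant $C$. Let $\eta>0$ be a sufficiently small constant. Let $F(t)$ count the wrong simple majorities among the first $t$ questions. Times are rounded to integers.

**Lemma 5.** *Whp $|G_t|\le n^{1-\gamma+o(1)}$ for all $t\le H$. If $\gamma<1/2$, then whp the levels satisfy $|M_t|=n^{1-\gamma+o(1)}$ for all $t\le H$, and, given the levels, these majorities are wrong independently with probabilities $(1+o(1))/(1+e^{\lambda_n})$.*

**Lemma 6.** *Let $\gamma<1/2$. Whp the algorithm follows the simple majority on the first $(\min(\tau_0,\tau_1)-\eta)\log n$ questions. If $\tau_0<\tau_1$, then whp it makes at most $F((\tau_0+\eta)\log n)$ mistakes in total.*

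Let $Z_t$ be the total weight after $t$ questions, and let $B_t$ be the experts' part of it. A *dictator* is a voter with weight above $Z_t/2$. She decides every later question. Let $\zeta$ be the first time at which a guesser is a dictator, or $B_t>n^{-\gamma}Z_t$, or $t=H$.

**Lemma 7.** *Whp $Z_t=n^{1+o(1)}e^{-at}$ for all $t<\zeta$, and $\zeta\le(\tau_2+o(1))\log n$.*

**Lemma 8.** *Let $t_1=(\tau_1+\eta)\log n$. Whp, for all $t$ with $t_1\le t\le\min(\zeta,(\tau_2-\eta)\log n)$, the algorithm makes at least $(t-t_1)/2-o(\log n)$ mistakes on questions $t_1+1,\dots,t$.*

Define
$$\varepsilon^*=\frac1\ell\left(a-\frac{1-2\alpha}{\tau_1(\alpha)}\right),\qquad \lambda^*=\log\frac{1-\varepsilon^*}{\varepsilon^*}.$$
Since $\tau_1(\alpha)\ge(1-2\alpha)/\psi(2)$, we have $0<\varepsilon^*<1/2$.

**Theorem 9.** *In the setting fixed at the start of this subsection, $\beta$-penalization behaves as follows.*

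*(a) If $\lambda<\lambda^*$, then whp a guesser becomes a dictator within $(\tau_2+o(1))\log n$ questions, and the proportion of correct answers is $1/2+o(1)$.*

*(b) If $\lambda>\lambda^*$, then whp the total number of mistakes is $(\varepsilon\tau_0+o(1))\log n$.*

*(c) If $\lambda_n=\log\log n+x+o(1)$ for a fixed real $x$, the number of mistakes converges in law to a Poisson variable with mean $(1-2\alpha)e^{-x}/a$.*

For the halving rule and $\alpha\ge0.227$, the maximum defining $\tau_1(\alpha)$ is at $u=2$. Then $\varepsilon^*=\log_2(6/5)$, and the limiting accuracy jumps from $1/2$ to $1$ at $\log m\approx0.1327\,n/s^2$.

### 6.4 A Gentler Penalty

By Theorem 4(b), a faster algorithm cannot be a ranked procedure. The **two-pass** variant omits the sorting and uses $\beta=e^{-1/\sqrt m}$. After the last update, it decides every question again with the final weights. It still takes $O(nm)$ arithmetic operations.

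**Theorem 10.** *There is an absolute constant $C_0$ with the following property. For every electorate of Section 4 with $s\ge3$ and*
$$m\ge C_0r^{-2}\max(1,n/s^2)\log^2n,$$
*the two-pass variant answers every question correctly with probability at least $1-2/n$.*

## 7 Conclusion

We have found how many questions consensus-ranked penalization needs for a perfect score, and shown that no ranked procedure has a lower threshold. Somewhat below that threshold, the algorithm makes only logarithmically many mistakes. Below a second threshold, it hands all power to a guesser. A gentler penalty and a second pass make the requirement polynomial.

Open directions include the critical case $\lambda=\lambda^*$, more than two alternatives, and experts who occasionally err. We also do not know whether the logarithms in Theorem 10 are necessary.

## 9 Appendix

The ranking is a function of the levels. Hence the ballots on different ranked questions are independent given all the levels, and also given all the $X_j$. We use five standard facts.

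**(F1)** Independent Bernoulli variables conditioned on their sum are negatively associated [12]. This property survives negating a whole family, joining independent families, and taking increasing functions of disjoint subfamilies. It implies $E\prod h_i\le\prod Eh_i$ for nonnegative increasing functions $h_i$ of distinct variables, and hence the Chernoff–Hoeffding bounds.

**(F2)** A sum of independent Bernoulli variables has a log-concave mass function, and each mode is within 1 of the mean [13].

**(F3)** Let $G$ be a sum of $g$ independent fair signs, and let $J(v)=\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}$, so that $J(\tanh(\theta/2))=I(\theta)$. Chernoff's bound gives $P(G\ge y)\le e^{-gJ(y/g)}$ for $0\le y\le g$. For $0\le y\le g/2$, Stirling's formula summed over $[y,y+\sqrt g]$ gives $P(G\ge y)\ge e^{-gJ(y/g)-O(1+y/\sqrt g)}$.

**(F4)** If the $y_i$ are independent fair signs and at least $k$ of the coefficients $\pi_i$ are at least $h>0$, then $P(|\sum\pi_iy_i|\le z)=O((1+z/h)/\sqrt k)$ [14].

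**(F5)** If a subset of the discrete cube is at least as large as a Hamming ball of radius $j$, its $k$-neighborhood is at least as large as a ball of radius $j+k$ [15].

### 9.1 Proof of Lemma 1

*Proof.* The mass $f(d)$ is proportional to the elementary symmetric polynomial $e_d$ in the $r_i$. Since $r(g-d)e_d\le(d+1)e_{d+1}\le(g-d)e_d$,
$$\frac{d+1}{g-d}\le\rho_d\le\frac{d+1}{r(g-d)}.\tag{1}$$
In particular, $f(d)/\binom gd$ is nonincreasing. For $s\le d<n/2$, the odds that the majority is wrong at level $d$ are therefore
$$\frac{f(n-d)}{f(d)}\le\frac{\binom g{d-s}}{\binom gd}=\prod_{k=0}^{s-1}\frac{d-k}{n-d-k},\tag{2}$$
with equality for guessers. For $d<s$ we have $f(n-d)=0$.

(a) If $d\le1$, at most one voter is wrong, and the experts outweigh her.

Now let $d\ge2$ and $\rho=\rho_d<1$. By (1), $d<g/2$. By (1) and (2), the majority is wrong with probability at most $(d/(n-d))^s\le\rho^s$.

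Condition instead on $X=d$. Let $h$ be the mass function of the number of errors by voters other than a given fallible voter $i$. By log-concavity,
$$\rho=\frac{p_ih(d)+(1-p_i)h(d-1)}{p_ih(d+1)+(1-p_i)h(d)}\ge\frac{h(d-1)}{h(d)}.$$
The conditional odds that $i$ errs are $r_ih(d-1)/h(d)\le\rho$, which gives $E\rho^{x_i}\le1$. By convexity, $E\rho^{wx_i}\le1$ for all $w\in[0,1]$. Markov's inequality and (F1) now give
$$P\Big(s+\sum_{i\notin S}w_ix_i\le0\Big)\le\rho^s\prod_{i\notin S}E\rho^{w_ix_i}\le\rho^s.$$
Adding the two bounds proves (a).

(b) Condition on $X=k$, where $k\in\{d,n-d\}$. Exchanging the votes of fallible voters $i$ and $l$ shows that
$$P(i\text{ errs},\ l\text{ does not})=(r_i/r_l)\,P(l\text{ errs},\ i\text{ does not}).$$
Hence $P(i\text{ errs})\ge rP(l\text{ errs})$. Summing over $l$ gives $gP(i\text{ errs})\ge rk\ge rd$. □

### 9.2 Proof of Lemma 2

*Proof.* Let $Q_u(d)=f(d)e^{-ud}/Ee^{-uX}$. This is the law of $X$ when the error odds are $r_ie^{-u}$. The function $k(u)=-uE_{Q_u}X-\log Ee^{-uX}$ satisfies $k(0)=0$ and
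$$k'(u)=u\operatorname{Var}_{Q_u}X\le\frac{gu}{4\cosh^2(u/2)}.$$
Thus $k(\theta)\le nI(\theta)$. Let $d_0$ be a mode of $Q_\theta$. Then $Q_\theta(d_0)\ge1/n$, and (F2) gives
$$f(d_0)=Q_\theta(d_0)\,e^{\theta(d_0-E_{Q_\theta}X)-k(\theta)}\ge n^{-1}e^{-\theta-nI(\theta)}.$$
By log-concavity, $\rho_d\le e^{-\theta}$ for all $d<d_0$. Take $d^*=\max(1,d_0-1)$. Then (1) gives $d^*<n/2$ and $f(d^*)\ge(r/n)f(d_0)$. □

### 9.3 Proof of Theorem 3

*Proof.* By Lemma 2, the expected number of questions of level $d^*$ is at least $8Kn$. There are at least $Kn$ of them, except with probability at most $e^{-Kn}\le\delta/2$. Condition on levels for which this holds.

Let $T$ be the first time at which $\sum_{t\le T}d_t/g\ge K$. The first $T$ questions have level at most $d^*$, and the sum is at most $K+1\le2K$.

Define a voter's *ideal weight* as $\beta$ raised to the number of her wrong votes so far. Actual and ideal weights agree until the first mistake. It therefore suffices to bound the probability that some vote with ideal weights is wrong or tied.

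For $2\le d\le d^*$, inequality (1) gives $d<g/2$ and $\rho_d\le3d/(rg)$. By Lemma 1(a), the first $T$ questions contribute at most
$$\sum_{t\le T}2e^{-(s-1)\theta}\,\frac{3d_t}{rg}\le12Kr^{-1}e^{-(s-1)\theta}.$$

By Lemma 1(b), the fallible voters' total ideal weight at time $T$ has mean at most $ge^{-(1-\beta)rK}\le\delta$. It is below $s$ except with probability at most $\delta/2$. In that case the experts win every remaining vote. □

### 9.4 Proof of Theorem 4

*Proof.* Write $L=\log\log n$. For large $n$, we have $\Phi\ge nI(1/s)\ge I(1)n^{2c}$.

(a) Apply Theorem 3 with $\delta=1/n$ and $\theta=(L+\sqrt L)/(s-1)$. Its failure bound is $1/n+O(e^{-\sqrt L})$.

Moreover, $I(\theta)\sim I(L/s)$. Along subsequences with $s$ bounded, both sides tend to $\log2$. Along those with $s\to\infty$, their ratio lies between 1 and $(s\theta/L)^2\to1$. The required number of questions is thus $e^{(1+o(1))\Phi}$.

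(b) Let $T=\lfloor\frac14\log_2\log m\rfloor$ and $y=\frac12\sqrt{g\log m}$. We show that a mistake occurs among the first $T$ questions.

*Step 1: some early majority is badly wrong.* Since $\log m\le n\log2$, we have $y\le g/2$ for large $n$. Fact (F3) gives $P(G\ge y)\ge m^{-1/2}$. So whp $|M_t|\ge y$ for all $t\le T$.

If $\log m\le n^c$, set $\theta_1=1/s$. Otherwise define $\theta_1$ by $I(\theta_1)=(1-\xi/2)I(L/s)$. In the second case, the monotonicity of $I(\theta)/\theta^2$ gives $s\theta_1\le L\sqrt{1-\xi/2}$, and $T=\Omega(\log n)$. In both cases $\theta_1$ is bounded, and
$$gI(\theta_1)-\log m\to\infty,\qquad Te^{-s\theta_1}\to\infty.$$

By (F3), whp every question has $|M_j|\le g\tanh(\theta_1/2)+s$. Given such levels, each factor in (2) is at least $e^{-\theta_1}(1-O(s/n))$. As $s^2=o(n)$, the first $T$ majorities are wrong independently with odds at least $(1-o(1))e^{-s\theta_1}$. Hence whp $G_t\le-y$ for some $t\le T$.

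*Step 2: the correct row is not the most frequent.* Condition on values $G_j$ with this property. A voter's *row* is her list of votes on the first $T$ questions. Let $N_1$ count the guessers whose row is entirely correct. Let $N_2$ count those who err exactly where $G_t<0$. Then
$$EN_2-EN_1=g\prod_{t\le T}\frac{1+|G_t|/g}2-g\prod_{t\le T}\frac{1+G_t/g}2\ge2^{1-T}y\ge\sqrt g\,(\log m)^{1/4}.$$
By (F1), both counts have variance at most $g$. Since $s=o(\sqrt g)$, whp $N_2>N_1+s$.

*Step 3: choosing a most frequent row is optimal.* The levels are independent of $S$ and of the truth. Given the levels, $S$ and the truth, the first $T$ columns of ballots are uniform among arrays with those levels in which $S$ votes correctly. The number of such arrays does not depend on $S$ or on the truth.

The posterior probability that a row $z$ is correct is therefore proportional to $\binom{n_z}s$, where $n_z$ voters submitted $z$. So choosing a most frequent row maximizes the probability of $T$ correct answers, even among rules that see all $T$ columns at once. By Step 2, that probability tends to 0. □

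### 9.5 Proof of Lemma 5

*Proof.* By (F3), whp $|G_j|\le2\sqrt{g\log m}$ for all $j$. This is the first claim.

Let $\gamma<1/2$, and apply (F3) at $y_\pm=(1\pm n^{-\kappa})\sqrt{2g\log m}$ for a small fixed $\kappa>0$. We get $mP(G\ge y_+)\to0$ and $mP(G\ge y_-)/H\to\infty$. So whp, for all $t\le H$,
$$|M_t|=(1+O(n^{-\kappa}))\sqrt{2n\log m}.$$
The logarithm of the product in (2) is then
$$-(1+O(n^{-\kappa}))\,2s|M_t|/n=-\lambda_n+o(1),$$
which proves the second claim. □

In the next three proofs, we condition on values of all the $G_j$ that satisfy the bounds of Lemma 5. If $\gamma<1/2$, we may also assume that $G_t\sim M_t$ and $F(t)=\varepsilon t+o(\log n)$ for all $t\le H$. Each column of guessers' votes is now uniform among sign vectors with sum $G_t$.

Write $w(t)$ for the vector of guessers' weights and $W_t$ for its sum. Put $\tau=t/\log n$ and $\Lambda_t=ne^{-at}$. The losing side never has more than half the weight, so
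$$Z_t\ge\Lambda_t.\tag{3}$$
Finally, put $b(\tau)=\alpha-1+(a-\varepsilon\ell)\tau$. Then $b(\tau)<-\gamma$ for $\tau<\tau_0$, and $b(\tau)>-\gamma$ for $\tau>\tau_0$.

### 9.6 Proof of Lemma 6

*Proof.* Let $D_t=\sum_{i\notin S}w_i(t)x_{i,t+1}$ be the guessers' net vote. By (F1) and Hoeffding's bound, whp
$$|D_t-W_tG_{t+1}/g|\le\|w(t)\|_2\log n\qquad\text{for all }t<H.\tag{4}$$

Let $\tilde w(t)$ be the weights obtained by penalizing disagreement with the simple majority. Each guesser disagrees with probability at most $1/2$, independently across questions. Let $u$ attain the maximum defining $\tau_1$. Then $E\sum_i\tilde w_i(t)^u\le n((1+\beta^u)/2)^t$. By Markov's inequality, whp for all $t\le H$,
$$\|\tilde w(t)\|_2\le\|\tilde w(t)\|_u\le\Lambda_tn^{\nu(\tau)+o(1)},\qquad\nu(\tau)=\frac{1-u+\tau\psi(u)}u.\tag{5}$$
The function $\nu$ is increasing, and $\nu(\tau_1)=-\gamma$.

Call a time $t$ *quiet* if $\|w(t)\|_2\le\Lambda_tn^{-\gamma-\kappa}$, where $\kappa>0$ is a small constant depending on $\eta$. We have
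$$W_{t+1}=e^{-a}W_t\pm\tfrac{1-\beta}2D_t.$$
By (4), a quiet step changes $W_t/\Lambda_t$ by at most $n^{-\gamma+o(1)}(1+W_t/\Lambda_t)$. So if all times up to $t$ are quiet, then $W_t\sim\Lambda_t$ and
$$D_t\sim\Lambda_tG_{t+1}/g.\tag{6}$$
That is, $D_t$ has the sign of the simple majority and has size $\Lambda_tn^{-\gamma+o(1)}$.

Suppose that $\tau\le\min(\tau_0,\tau_1)-\eta$ and that the algorithm has followed the majority so far. Then $w=\tilde w$, so all times up to $t$ are quiet by (5). Also,
$$B_t=s\beta^{F(t)}=\Lambda_tn^{b(\tau)+o(1)}<|D_t|.$$
The algorithm therefore follows the majority again. Induction proves the first claim.

Now let $\tau_0<\tau_1$, and put $t_\pm=(\tau_0\pm\eta)\log n$. Weights never increase, so for $t_-\le t\le t_+$,
$$\|w(t)\|_2\le\Lambda_tn^{\nu(\tau_0)+2a\eta+o(1)}.$$
These times are also quiet when $\eta$ is small. By (6), no correct majority is overruled up to time $t_+$. There are thus at most $F(t_+)$ mistakes so far, and
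$$B_{t_+}\ge\Lambda_{t_+}n^{b(\tau_0+\eta)-o(1)}.$$

For $t_+\le t<H$, (4) and the monotonicity of the weights give $|D_t|\le\Lambda_{t_+}n^{-\gamma+o(1)}<B_{t_+}$. By induction, the experts win all of these votes.

On each of these questions, each guesser errs with probability at least $1/3$. If $k_i$ counts the errors of guesser $i$ on them, then for large $C$,
$$E\sum_i\beta^{k_i}\le n\left(1-\tfrac{1-\beta}3\right)^{H-t_+}=o(\beta^{t_+}).$$
Hence whp $W_H<\beta^{t_+}\le B_H$, and no further mistake occurs. □

### 9.7 Proof of Lemma 7

*Proof.* We generate the guessers' votes $x_i$ on question $t+1$ from fresh independent fair signs $y_i$. To do so, flip a uniformly random set of the surplus signs until the sum is $G_{t+1}$. By exchangeability, this gives the right law, and
$$P(x_i\ne y_i)\le\frac{|G_{t+1}|+\sqrt g}{2g}\le n^{-\gamma+o(1)}.$$
Let $\pi_i=w_i(t)/Z_t$ be the *share* of guesser $i$. For $t<\zeta$, the net weighted vote divided by $Z_t$ is $Y+\Delta$, where, given the past,
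$$Y=\sum_i\pi_iy_i,\qquad E|\Delta|\le n^{-\gamma+o(1)}.\tag{7}$$
Fix a small $\delta>0$, and call a time $t<\zeta$ *concentrated* if $\max_i\pi_i\ge\delta$.

*Step 1: concentrated times are rare.* At such a time, label the guessers so that $\pi_1\ge\pi_2\ge\cdots$, and put $h=\max(\pi_2,1/4)$. Merge guessers $3,4,\dots$ into groups of share at most $h$, until no two groups can be merged. Any two groups then have joint share above $1/4$, so there are at most seven groups.

The group sums of $\pi_iy_i$ are independent, symmetric and at most $h$ in absolute value. Given their absolute values, a greedy choice of signs puts their total in $[-h,h]$, and so does the opposite choice. Therefore, with probability at least $2^{-8}$,
$$y_2=-y_1\qquad\text{and}\qquad0\le y_1\sum_{i\ge3}\pi_iy_i\le h.$$
On this event, $\pi_1-\pi_2\le y_1Y\le3/4$. With probability $1-o(1)$, we also have $x_1=y_1$, $x_2=y_2$ and $|\Delta|\le n^{-\gamma/2}$.

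When all this holds, the losing side has share at least $1/10$. Moreover, either voter 1 wins, or voter 2 wins and $\pi_2\ge\pi_1-n^{-\gamma/2}$. So with probability at least $2^{-9}$, the largest guesser share becomes at least
$$\frac{\pi_1-n^{-\gamma/2}}{1-(1-\beta)/10}\ge\Big(1+\frac{1-\beta}{10}\Big)\pi_1.$$
A bounded run of such steps produces a dictator. From any concentrated time, $\zeta$ therefore occurs within a bounded number of steps with probability bounded away from 0. Hence whp there are at most $\sqrt{\log n}$ concentrated times.

*Step 2: fractional moments.* Fix $u\in(0,1]$. Put $V_t=\sum_iw_i(t)^u$ and $v_i=w_i(t)^u/V_t$. At a time $t<\zeta$ that is not concentrated,
$$\max_iv_i\le\max_iw_i(t)/W_t\le2\delta.$$
The coupling then gives $E|\sum v_ix_i|\le\sqrt{2\delta}+o(1)\le2\sqrt\delta$. Also,
$$V_{t+1}/V_t\le\tfrac{1+\beta^u}2+\tfrac12\Big|\sum_iv_ix_i\Big|.$$
So the conditional mean of this ratio is at most $\mu=(1+\beta^u)/2+\sqrt\delta<1$. At concentrated times, $V_t$ does not increase.

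Dividing $V_t$ by one factor of $\mu$ for each earlier non-concentrated time thus gives a supermartingale up to $\zeta$. By the maximal inequality and Step 1, whp $V_t\le n(\log n)\mu^{t-\sqrt{\log n}}$ for all $t\le\zeta$. As $\delta$ is arbitrary,
$$V_t\le\Lambda_t^u\,n^{1-u+\tau\psi(u)+o(1)}.\tag{8}$$

For $t<\zeta$, we have $W_t\ge Z_t/2\ge\Lambda_t/2$. Taking $u=1$ in (8) and using (3) proves the first claim.

For $u<1$, we have $V_t\ge W_t^u\ge(\Lambda_t/2)^u$. So (8) forces $\tau\le(1-u)/(-\psi(u))+o(1)$ for all $t<\zeta$. Letting $u\uparrow1$ proves the second claim. □

### 9.8 Proof of Lemma 8

*Proof.* Let $q_u=\beta^u/(1+\beta^u)$, so that $\psi'(u)=a-q_u\ell$. The function $R(u)=u\psi'(u)-\psi(u)$ is the relative entropy of $\mathrm{Bernoulli}(q_u)$ with respect to $\mathrm{Bernoulli}(1/2)$. It is increasing, and $R(1)=1/\tau_2$.

For $\tau\in[\tau_1+\eta,\tau_2-\eta]$, take the largest $u\in(1,2]$ with $\tau R(u)\le1$. Either $u=2$ or $\tau R(u)=1$. In both cases,
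$$\chi:=\tau\psi'(u)-1+\frac{1-\tau R(u)}2=\frac{1-u+\tau\psi(u)}u>-\gamma,$$
where the inequality holds because $\tau>\tau_1$. Decreasing $u$ slightly and using compactness, we find $\kappa>0$ such that each such $\tau$ has a $u\in(1,2]$ with
$$1-\tau R(u)\ge\kappa\qquad\text{and}\qquad\chi\ge-\gamma+\kappa.$$

Fix any sequence of $t$ answers. A guesser disagrees with its entries independently, each with probability $1/2+O(n^{-\gamma/2})$. By Stirling's formula, she disagrees at most $q_ut$ times with probability at least $n^{-\tau R(u)-o(1)}$.

By (F1), the number of such guessers is at least half its mean, except with probability $\exp(-n^{\kappa-o(1)})$. There are only $n^{O(1)}$ sequences of length at most $H$. So whp this holds for all of them in our range, including the algorithm's own answers.

Combining this with Lemma 7, whp at every $t<\zeta$ in our range there are $k\ge n^{1-\tau R(u)-o(1)}$ guessers of share at least $h=n^{\tau\psi'(u)-1-o(1)}$. In particular,
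$$k\ge n^{\kappa/2}\qquad\text{and}\qquad h\sqrt k\ge n^{-\gamma+3\kappa/4}.$$

Whenever the current shares have this property, (F4) and (7) show that $|Y|>n^{-\gamma+\kappa/2}>|\Delta|$ with conditional probability $1-o(1)$. Since $Y$ is symmetric, the next answer is wrong with conditional probability $1/2+o(1)$. Azuma's inequality completes the proof. □

### 9.9 Proof of Theorem 9

*Proof.* It suffices to argue along subsequences. If $\lambda_n\ge2\log\log n$, then $\log m\ge4\Phi$. Theorem 4(a) then gives no mistakes whp, in agreement with (b). Otherwise, we may pass to a subsequence on which the assumptions of Lemmas 5–8 hold.

By the definition of $\lambda^*$, we have $\tau_0<\tau_1$ if $\lambda>\lambda^*$, and $\tau_0>\tau_1$ if $\lambda<\lambda^*$.

(b) and (c). By Lemma 6, whp the number of mistakes lies between $F((\tau_0-\eta)\log n)$ and $F((\tau_0+\eta)\log n)$. By Lemma 5, these counts are $(\varepsilon(\tau_0\pm\eta)+o(1))\log n$ whp.

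In case (c), we have $\varepsilon=0$ and $\tau_0=(1-2\alpha)/a$, and each majority is wrong with probability $(1+o(1))e^{-x}/\log n$. The two counts then converge to Poisson variables with means $(\tau_0\pm\eta)e^{-x}$. Letting $\eta\to0$ proves both claims.

(a) By Lemma 7, whp $\zeta\le(\tau_2+\eta)\log n<H$. We show that the experts' weight does not trigger $\zeta$.

Write $\max(b(0),b(\tau_1))=-\gamma-\kappa_0$. Here $\kappa_0>0$ does not depend on $\eta$. Up to time $\zeta$, and up to errors of $o(1)$, the exponent $\log_n(B_t/\Lambda_t)$ whp behaves as follows.

- It starts at $b(0)$, and it equals $b(\tau)\le-\gamma-\kappa_0$ for $\tau\le\tau_1-\eta$, by Lemma 6. If $\gamma=1/2$, then $\tau_1=0$ and this range is empty.
- On $[\tau_1+\eta,\tau_2-\eta]$, it does not exceed its value at the left endpoint. This follows from Lemma 8 and $a<\ell/2$.
- The remaining intervals have total length at most $4\eta$, and on them it rises at rate at most $a$.

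Choose $\eta<\kappa_0/(4a)$. By (3), $B_\zeta<n^{-\gamma}Z_\zeta$. So a guesser is a dictator at time $\zeta$, and the algorithm copies her from then on.

Finally, $m/\log n\to\infty$. Hoeffding's bound, applied without conditioning, shows that whp every guesser is correct on a proportion $1/2+o(1)$ of the $m$ questions. Since $\zeta=o(m)$, so is the algorithm. □

### 9.10 Proof of Theorem 10

*Proof.* We first show that, for at most $n$ coefficients $U_l\in[0,4/3]$ and independent fair signs $y_l$,
$$P\Big(\Big|\sum_lU_ly_l\Big|\le s/2\Big)\ge\sigma:=c_0\min(1,s/\sqrt n),\tag{9}$$
where $c_0\in(0,1)$ is absolute.

Pad with zero coefficients to an even dimension $n'\in\{n,n+1\}$. Let $A=\{y:\sum U_ly_l>s/2\}$ and $k=\lfloor3s/8\rfloor\ge1$. The sets $A$ and $-A$ have equal size and are at Hamming distance more than $k$. By (F5), $A$ is no larger than a ball of radius $n'/2-\lceil k/2\rceil$, since otherwise its $k$-neighborhood would meet $-A$. The left side of (9) is thus at least $P(|\mathrm{Bin}(n',1/2)-n'/2|<\lceil k/2\rceil)$, which proves (9).

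Now let $U_i(t)$ be the weight of fallible voter $i$ divided by the weight of one expert. It changes only when $i$ errs. It is then multiplied by $\beta$ if the group is right, and by $1/\beta$ otherwise. Let $T$ be the first time at which some $U_i$ exceeds $4/3$.

Before $T$, suppose that $i$ errs. Since $s-4/3>s/2$, the group is right whenever the other fallible voters satisfy $\sum_{l\ne i}U_lx_l\ge-s/2$. Their votes dominate fair signs. By symmetry and (9), this event has probability at least $(1+\sigma)/2$.

Put $z=\sigma\sqrt m$. When $i$ errs, $U_i^z$ is multiplied by $e^{-\sigma}$ or $e^{\sigma}$, with mean at most
$$\cosh\sigma-\sigma\sinh\sigma\le1-\sigma^2/2.$$
She errs with probability at least $r/2$. Hence $U_i(t)^ze^{r\sigma^2t/4}$, stopped at $T$, is a supermartingale starting at 1. It follows that
$$P(T\le m)\le n(3/4)^z,\qquad P\big(T>m,\ \max_iU_i(m)\ge1/n\big)\le n^{1+z}e^{-rz^2/4}.$$

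With $C_0=64/c_0^2$, we have $z\ge8r^{-1}\log n$, and both bounds are at most $1/n$. Outside these two events, the fallible voters together end with less weight than one expert. The second pass is then correct on every question. □
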